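# Complexity of Learning One Fixed Task in the Real Number Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the loading problem for feedforward nets that mix linear sum units with linear threshold units and have no fixed weights. First, we construct a single task, with 1568 items, 38 inputs and one binary output, for which it is $\exists\mathbb R$-complete to decide whether a given architecture can learn it. Second, if the number of real inputs may grow and units may lack a bias, then loading 1568 items with one output is *NP*-complete in the Blum-Shub-Smale model. Third, for every $0<\varepsilon<1/4$ there is a fixed task for which it is $\exists\mathbb R$-hard to distinguish architectures that can learn all items from those that can learn at most a fraction $1/2+\varepsilon$. The architectures have logarithmic depth. For a fixed task this is optimal unless *NP* has subexponential algorithms.

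## 1 Introduction

Zhang [13] proved that loading a net of linear sum and linear threshold units is *NP*-complete in the real number model of Blum, Shub and Smale (*BSS*) [4]. His reduction uses fixed weights, and its numbers of inputs, outputs and training items grow with the instance. He closed by suggesting that the problem should be studied with approximation allowed.

Other hardness proofs bound some dimensions of the task and let the rest grow. Judd's *NP*-hardness proof [8] works with a bounded number of items but many outputs. Blum and Rivest [3] need only three units, but many inputs and items. Froese and Hertrich [7] need only two inputs, but many items. Abrahamsen, Kleist and Miltzow [1] come closest to Zhang's setting. They dispense with fixed weights and prove $\exists\mathbb R$-completeness for linear nets with three outputs, using many inputs and items. They leave open whether training within an additive error is also hard. Bertschinger et al. [2] prove $\exists\mathbb R$-completeness for fully connected ReLU nets with two inputs and two outputs, again using many items.

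Doron-Arad [6] obtains hardness with data sets of constant size by confining each weight to a prescribed finite set. His passage to unrestricted weights adds many outputs. As far as we know, for sum and threshold units with unrestricted weights, no fixed task was known to make loading even *NP*-hard.

The obstacle is conjunction. It is easy to let many output units each test one constraint. But if we feed their answers into an AND unit whose weights are free, the learner can copy one correct answer and ignore the others. Our main construction is a conjunction that no choice of weights can bypass. It alternates the two kinds of units in Zhang's model.

With it we show that the task can be removed from the instance altogether (Theorem 8), and that Zhang's theorem holds with one output, no fixed weights and a bounded number of items (Theorem 9). A fixed task can force weights of doubly exponential ratio or exponential algebraic degree (Theorem 10). Because the task has constant size, an elementary product argument gives an optimal approximation gap (Theorem 11), without the PCP theorem for $\exists\mathbb R$ [12]. This answers the question of [1] for nets with both kinds of units. Theorem 12 shows that the depth in Theorem 8 cannot be lowered, under a standard assumption.

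## 2 The Loading Problem for a Fixed Task

An *architecture* is a directed acyclic graph with designated input and output nodes. Input nodes may be unused. Every node other than an input is a *sum unit*, which computes $w\cdot x$ from the values $x$ of its predecessors, or a *threshold unit*, which computes 1 if $w\cdot x\ge0$ and 0 otherwise. All weights range freely over $\mathbb R$. The *depth* is the length of a longest path.

A *task* is a finite set of *items*, each consisting of a stimulus and a response $\rho$. Weights *load* the task if the net returns the response of every item on its stimulus. The tasks we construct have responses in $\{0,1\}$ and an input that is constantly 1. A unit is *biased* if it reads this input, and an architecture is biased if all its units are. Biased architectures are thus the usual nets with trainable biases.

On a finite task, the bias of a threshold unit can be raised slightly so that its weighted sum is never zero and its values do not change. Negating its weights then complements its values. We use both facts below.

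For a task $T$ we consider the following problem.

**Instance:** An architecture $A$.

**Question:** Do some weights for $A$ load $T$?

This is the *loading problem 1* of [13] with the task held fixed. *Loading problem 2* asks for the weights themselves.

When $T$ has integer entries, an instance contains no real numbers. The appropriate class is then $\exists\mathbb R$, the class of discrete problems that reduce in polynomial time to the existential theory of the reals. It contains *NP*. We rely on two known results.

* *Strict Feasibility* asks whether given integer polynomials $f_1,\dots,f_k$ are simultaneously positive at some real point. It is $\exists\mathbb R$-complete [9] [11].
* *4-Feasibility* asks whether a real polynomial of degree at most 4 has a real zero. It is *NP*-complete in the *BSS* model [4].

## 3 Complexity of Loading a Fixed Task

### 3.1 Threshold Layers and Keys

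We first construct a number, the *key*, that encodes eight bits. Threshold units can recover the bits by comparing the key with certain inputs, and a sum unit can then rebuild the key. We show that a layer of this form can rebuild the key only if it has received it.

Split the coordinates of $\{0,1\}^8$ into the *halves* $\{1,2,3,4\}$ and $\{5,6,7,8\}$. Let $C$ be the set of the $14^2=196$ words that are constant on neither half. Write $|b|$ for the number of ones in $b$. The functions $b_i$ and $1-b_i$ are the *literals on coordinate $i$*.

**LEMMA 1.**

(a) Any values on at most three coordinates extend to a word of $C$.

(b) Any values on at most two coordinates extend to a word of $C$ with $|b|\le3$, and to one with $|b|\ge5$.

(c) The functions $1,b_1,\dots,b_8$ are linearly independent on $C$. Every $\{0,1\}$-valued function in their span is a constant or a literal.

*Proof:* (a) Each half has a free coordinate, which can be used to make that half nonconstant.

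(b) Set the free coordinates to 0, and then put a 1 in a free coordinate of each half that has no 1. This gives a word of $C$ with $|b|\le3$. The other claim follows by complementation.

(c) Let $f=c_0+\sum c_ib_i$ and $i\ne l$. Fix the other six coordinates so that each half contains a 0 and a 1. All four choices of $(b_i,b_l)$ then give words of $C$. The values of $f$ on them are a translate of $0,c_i,c_l,c_i+c_l$. So $f=0$ forces all coefficients to vanish. If $c_i$ and $c_l$ are both nonzero, then $f$ takes at least three values. Hence a $\{0,1\}$-valued $f$ depends on at most one coordinate. □

Put $M=10^9$ and $U=M^{10}$. The *key* is

$$\kappa(b)=U|b|+\sum_{i=1}^8M^ib_i .$$

On $C$ it lies in $[2U,7U]$. It is below $3.5U$ when $|b|\le3$ and at least $5U$ when $|b|\ge5$.

Let $\Omega=C\times\{1,2,3,4\}$, a set of 784 *states*. At the state $(b,e)$ define the *masks* $a_1,\dots,a_8$ by

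$$a_i=\kappa(b)+\delta_i,\qquad \delta_i=\begin{cases}50(1-2b_i)&\text{if } i\equiv e \pmod 4,\\ 1-2b_i&\text{otherwise.}\end{cases}$$

Thus $\kappa-a_i\ge0$ exactly when $b_i=1$.

A function $r:\Omega\to\mathbb R$ *carries the key* if there are reals $\alpha,\theta$ with $|\alpha r+\theta-\kappa|\le60$ throughout $\Omega$.

**LEMMA 2.** Let $t_1,\dots,t_8:\Omega\to\{0,1\}$. If some function in $V=\operatorname{span}(1,t_1,\dots,t_8)$ carries the key, then $t_1,\dots,t_8$ are literals on eight different coordinates.

*Proof:* There is an $f\in V$ with $|f-\kappa|\le60$. Suppose that $b_j\notin V$ for some $j$. Choose a basis of $V$ among $1,t_1,\dots,t_8$, of size $k\le9$. Choose $k+1$ states on which this basis together with $b_j$ is linearly independent.

For $g:\Omega\to\mathbb R$, let $D(g)$ be the determinant whose columns are the basis and $g$, restricted to these states. Then $D$ is linear, it vanishes on $V$, and $|D(g)|\le10!\max|g|$. Hence

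$$|D(\kappa)|=|D(\kappa-f)|\le60\cdot10!<M .$$

The numbers $D(b_i)$ are integers of absolute value less than $M$, and $D(b_j)\neq0$. If $i$ is least with $D(b_i)\ne0$, then

$$D(\kappa)\equiv M^iD(b_i)\pmod{M^{i+1}}.$$

So $D(\kappa)$ is a nonzero multiple of $M$, a contradiction.

Therefore $V$ contains $1,b_1,\dots,b_8$. By Lemma 1(c) it equals their span, and $1,t_1,\dots,t_8$ are independent. The second part of Lemma 1(c) finishes the proof. □

**LEMMA 3.** Let $I$ be a half and let $r:\Omega\to\mathbb R$ be arbitrary. For $i\in I$, let $t_i$ be computed by a threshold unit that reads $r$, $a_i$ and 1. If these four functions are literals on four different coordinates, not necessarily those of $I$, then $r$ carries the key.

*Proof:* We may assume that none of the four weighted sums is ever zero. By Lemma 1(b), each value of $t_i$ occurs both at a state with $a_i<4U$ and at a state with $a_i>4U$. So $t_i$ is not a monotone function of $a_i$, and its weight on $r$ is nonzero. Dividing by that weight gives an affine function $L_i(a)=\lambda_ia+\mu_i$ and a literal $s_i\in\{t_i,1-t_i\}$ such that

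$$r>L_i(a_i)\ \text{ where } s_i=1,\qquad r<L_i(a_i)\ \text{ where } s_i=0. \tag{1}$$

Consequently, at every state and for all $i,l\in I$,

$$s_i=1,\ s_l=0\quad\Longrightarrow\quad L_i(a_i)<L_l(a_l). \tag{2}$$

The $\lambda_i$ are not all zero, since otherwise (2) and Lemma 1(a) would give both $\mu_i<\mu_l$ and $\mu_l<\mu_i$ for $i\ne l$. Choose $p\in I$ with $|\lambda_p|$ largest. Apply the map $v\mapsto(v-\mu_p)/\lambda_p$ to $r$ and to the values of every $L_i$, and complement all the $s_i$ if $\lambda_p<0$. This preserves (1) and (2). Now $L_p(a)=a$ and $|\lambda_i|\le1$. It suffices to prove $|r-\kappa|\le60$ for the new $r$.

Write $E_i(a)=L_i(a)-a$, so that

$$L_i(a_i)=\kappa+E_i(\kappa)+\lambda_i\delta_i. \tag{3}$$

*The functions $L_i$ nearly coincide.* Let $i\ne p$, and choose $e$ congruent to neither $i$ nor $p$ modulo 4. Then $|\delta_i|=|\delta_p|=1$ at all states $(b,e)$. By (2) and (3),

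* $E_i(\kappa(b))<2$ whenever $s_i(b)=1$ and $s_p(b)=0$;
* $E_i(\kappa(b))>-2$ whenever $s_i(b)=0$ and $s_p(b)=1$.

By Lemma 1(b), each case occurs with $\kappa<4U$ and also with $\kappa\ge5U$. Since $E_i$ is affine, $|E_i|\le2$ on $[4U,5U]$. Its slope $\lambda_i-1$ is therefore at most $4/U$ in absolute value. As $\kappa$ lies in $[2U,7U]$, we obtain

$$\tfrac12\le\lambda_i\le1,\qquad |E_i(\kappa)|\le10\ \text{ on }\Omega. \tag{4}$$

This also holds for $i=p$.

*Each $s_i$ equals $b_i$.* Suppose that $s_i$ is a different literal. Choose $l\in I\setminus\{i\}$ such that $s_l$ is not on coordinate $i$. By Lemma 1(a), some $b\in C$ has $s_i(b)\ne b_i$ and $s_l(b)\ne s_i(b)$. Take $e\equiv i \pmod 4$, so that $|\delta_i|=50$ and $|\delta_l|=1$.

If $s_i(b)=1$, then $\delta_i=50$, and (3) and (4) give

$$L_i(a_i)\ge\kappa+15>\kappa+11\ge L_l(a_l).$$

If $s_i(b)=0$, then $\delta_i=-50$, and

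$$L_i(a_i)\le\kappa-15<\kappa-11\le L_l(a_l).$$

Both cases contradict (2).

Finally, every state has $i,l\in I$ with $b_i=1$ and $b_l=0$. By (1), (3) and (4),

$$\kappa-60\le L_i(a_i)<r<L_l(a_l)\le\kappa+60. \qquad\square$$

### 3.2 Trees and Conjunction

Let $B$ be a task with binary responses, a constant input, and between 1 and 392 items of each response. Exactly 392 states have $b_1=1$. So we can fix a surjection $\tau:\Omega\to B$ such that $\tau(b,e)$ has response $b_1$.

The task $B^*$ has one item for each state $(b,e)$ and each $\eta\in\{0,1\}$. Its response is $\eta$. Its stimulus consists of the stimulus of $\tau(b,e)$ and the sixteen further inputs

$$b_2,\dots,b_8,\qquad a_1,\dots,a_8,\qquad a_0=\kappa(b)+1-2\eta .$$

Thus $B^*$ has 1568 items, half of them with each response.

Let $N$ be an architecture on the inputs of $B$ whose outputs are $n\ge1$ threshold units, called *tests*. Weights *settle* $N$ if each test computes either $\rho$ on all of $B$ or $1-\rho$ on all of $B$.

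We extend $N$ to an architecture $N^*$ with one output. Take a balanced binary tree whose leaves correspond to the tests, and place a sum unit at each of its vertices. All new units are biased. Their other edges are as follows.

* The sum unit at a leaf reads its test and the inputs $b_2,\dots,b_8$.
* The sum unit at an inner vertex reads eight new threshold units $t_1,\dots,t_8$. The unit $t_i$ reads $a_i$ and the sum unit of one child, the left child if $i\le4$ and the right child if $i\ge5$.
* The output is a threshold unit that reads $a_0$ and the sum unit at the root.

This adds $O(n)$ units of fan-in at most 9 and increases the depth by at most $2\lceil\log_2n\rceil+2$.

**LEMMA 4.** Weights for $N$ extend to weights for $N^*$ that load $B^*$ if and only if they settle $N$.

*Proof:* Suppose they settle $N$. On $\Omega$ each test computes $b_1$ or $1-b_1$, so each leaf can compute $\kappa$. If both children of a vertex compute $\kappa$, let $t_i$ test whether $\kappa-a_i\ge0$. Then $t_i=b_i$, and the vertex can compute $\kappa$ too. The output tests whether $\kappa-a_0\ge0$, which holds exactly when $\eta=1$.

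Conversely, suppose that $N^*$ is loaded. Only the output reads $a_0$, so every other unit computes a function on $\Omega$. Let $r$ be the function at the root, and let $\alpha r+\gamma a_0+\theta$ be the weighted sum of the output. At every state,

$$\alpha r+\gamma(\kappa-1)+\theta\ \ge\ 0\ >\ \alpha r+\gamma(\kappa+1)+\theta .$$

Hence $\gamma<0$, and $(\alpha r+\theta)/|\gamma|$ is within 1 of $\kappa$. So the root carries the key.

If an inner vertex carries the key, then its threshold units are literals on different coordinates, by Lemma 2. Lemma 3, applied to each half, shows that both children carry the key. By induction every leaf does.

Now apply Lemma 2 to the test at a leaf together with $b_2,\dots,b_8$. The test must compute $b_1$ or $1-b_1$. Since $\tau$ is onto, $N$ is settled. □

### 3.3 Sum Units and Polynomial Constraints

We next choose $B$ so that tests can express arithmetic. As in [13], variables are stored in the weights of sum units, and an equation is tested by a pair of opposite stimuli. Irrelevant items are neutralized by extra inputs, much as in [1].

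A *system* is a finite set of constraints

$$z\bowtie\varphi(x,y),\qquad \bowtie\ \in\{<,=,>\},\qquad \varphi\in\{1,\ x,\ y,\ x+y,\ xy\},$$

on variables that range over the positive reals. It is *strict* if it uses only $<$ and $>$, and *equational* if it uses only $=$. It is *sorted* if the variables are divided into three sorts so that $x,y,z$ have sorts $1,2,3$ in every constraint. Every constraint names three arguments, even if $\varphi$ ignores some, and every variable occurs in some constraint.

To each $\varphi$ we assign a set $F_\varphi$ of linear forms in $w=(p_1,q_1,p_2,q_2,p_3,q_3)$.

| $\varphi$ | $F_\varphi$ |
|---|---|
| $1$ | $q_3-p_3$ |
| $x$ | $p_1-p_3,\quad q_3-q_1$ |
| $y$ | $p_2-p_3,\quad q_3-q_2$ |
| $x+y$ | $p_1-p_3,\quad p_2-p_3,\quad q_3-q_1-q_2$ |
| $xy$ | $p_1-p_3,\quad p_2-q_1,\quad q_3-q_2$ |

**LEMMA 5.** Let $x,y,z>0$. Then $z\bowtie\varphi(x,y)$ if and only if there are $p_1,p_2,p_3>0$ such that

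$$\ell(p_1,p_1x,p_2,p_2y,p_3,p_3z)\bowtie0\quad\text{for all }\ell\in F_\varphi .$$

*Proof:* Suppose such $p_k$ exist. For the product, $p_3z\bowtie p_2y\bowtie p_1xy\bowtie p_3xy$. For the sum, $p_3z\bowtie p_1x+p_2y\bowtie p_3(x+y)$. For $\varphi=x$ we have $p_3z\bowtie p_1x\bowtie p_3x$, and likewise for $\varphi=y$. For $\varphi=1$ we have $p_3z\bowtie p_3$.

For the converse take $p_3=1$ and $p_1=h$. Take $p_2=h^2x$ for the product and $p_2=h$ otherwise. Any $h$ with $h\bowtie1$ that is close enough to 1 will do. □

Seven different forms occur in the table. Let $\mathcal L$ consist of these, the six coordinate forms, the negatives of all thirteen, and 0. The task $B_0$ has an item $(\ell,\rho)$ with response $\rho$ for each $\ell\in\mathcal L$ and $\rho\in\{0,1\}$. This makes 27 items of each response.

Each of the 15 relations $R=(\varphi,\bowtie)$ has a set of *active* items.

* For $>$ they are $(0,0)$, the items $(\ell,1)$ with $\ell$ a coordinate form, and the items $(\ell,1)$ with $\ell\in F_\varphi$.
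* For $<$ they are the same, with $-F_\varphi$ in place of $F_\varphi$.
* For $=$ they are $(0,1)$, the items $(-\ell,0)$ with $\ell$ a coordinate form, and the items $(\pm\ell,1)$ with $\ell\in F_\varphi$.

The stimulus of $(\ell,\rho)$ has 22 inputs. One is the constant 1. Six, called $u_1,v_1,u_2,v_2,u_3,v_3$, are the coefficients of $\ell$. For each $R$ there is an input $o_R$, equal to 0 if the item is active for $R$ and to $2\rho-1$ otherwise.

Let $S$ be a sorted system that is strict or equational. The architecture $N_S$ has a sum unit for each variable. For a variable of sort $k$ it reads $u_k$ and $v_k$, with weights that we call $P$ and $Q$. Each constraint has a test, which reads the units of its three variables and the input $o_R$ of its relation. If $S$ is strict, all these units are biased. If $S$ is equational, none is.

**LEMMA 6.** Weights for the variable units extend to weights that settle $N_S$ if and only if every variable unit has $PQ>0$ and the ratios $Q/P$ solve $S$.

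*Proof:* The tests have separate weights, so consider one of them. Let $(P_k,Q_k)$ be the weights of its variable of sort $k$, and let $g_k$ be its weight on that unit. Put $(p_k,q_k)=g_k(P_k,Q_k)$.

On an active item $(\ell,\rho)$ the weighted sum of the test is $\ell(w)+\theta$. Here $\theta$ can be chosen freely in the strict case, and $\theta=0$ in the equational case. A large positive weight on $o_R$ makes the test correct on all inactive items and does not affect the active ones.

In the strict case, a test that computes $1-\rho$ can be complemented by changing only its own weights. It computes $\rho$ on the active items exactly when $\theta<0$ and $\ell(w)+\theta\ge0$ for all active $(\ell,1)$. Such a $\theta$ exists exactly when all these $\ell(w)$ are positive.

In the equational case the test outputs 1 on the item $(0,1)$, so it cannot compute $1-\rho$. It computes $\rho$ on the active items exactly when the coordinates of $w$ are positive and the forms in $F_\varphi$ vanish at $w$.

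In both cases, then, we need $g_1,g_2,g_3$ that make all coordinates of $w$ positive and give $\ell(w)\bowtie0$ for all $\ell\in F_\varphi$. This requires $P_kQ_k>0$. When that holds, the $p_k$ can be any positive numbers, and $q_k=p_kQ_k/P_k$. Lemma 5 now gives the claim. □

We also allow equational systems *with constants*, which contain constraints $z=\gamma$ for positive reals $\gamma$, with $z$ of sort 3. For each such constraint, append to $B_0$ a new input with values $u_1+\gamma v_1$. This input behaves as a variable unit of sort 1 with $(P,Q)=(1,\gamma)$. Use it as the first argument of a test for $z=x$, with a fresh second argument of sort 2. The proof of Lemma 6 is unchanged, and so is the number of items.

**LEMMA 7.**

(a) A strict or equational system can be made sorted, with linear growth, without changing its kind or the set of solutions in the original variables.

(b) *Strict Feasibility* reduces in polynomial time to the solvability of strict systems. In the *BSS* model, *4-Feasibility* reduces in polynomial time to the solvability of equational systems with constants.

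*Proof:* (a) Give all original variables sort 3. For each constraint $z\bowtie\varphi(x,y)$ take fresh variables $x',y'$ of sorts 1 and 2, and replace the constraint by

$$z\bowtie\varphi(x',y'),\qquad x'\bowtie x,\qquad y'\bowtie y .$$

Read from right to left, the last two are sorted constraints on $(x',y',x)$ and $(x',y',y)$. The replacement is equivalent to the original because $\varphi$ is continuous and nondecreasing in each argument.

(b) Evaluate the given polynomials by a program with operations $+,-,\times$. Build integer coefficients from 1 by their binary expansions. Represent each variable, each real coefficient and the constant 1 as a difference of two positive numbers. Such representations can be added, subtracted and multiplied using only $+$ and $\times$. For example,

$$(x-x')(y-y')=(xy+x'y')-(xy'+x'y).$$

Each polynomial thus becomes $f^+-f^-$, where $f^+$ and $f^-$ are computed from positive quantities by polynomially many additions and multiplications.

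For *4-Feasibility*, introduce a variable and an equation for each constant and each step, and add $f^+=f^-$.

For *Strict Feasibility*, give each step $z=\varphi(x,y)$, including $z=1$, two variables with constraints

$$\underline z<\varphi(\underline x,\underline y),\qquad \overline z>\varphi(\overline x,\overline y).$$

For an input variable of the program, $\underline x$ and $\overline x$ both mean $x$. These constraints force $\underline z$ below the true value and $\overline z$ above it, and they allow both to be arbitrarily close to it. It remains to require $\underline{f_j^+}>\overline{f_j^-}$ for every $j$. □

### 3.4 One Task and Feasibility

Put $T_0=B_0^*$. This task has integer entries, 1568 items, $22+16=38$ inputs and one binary output.

**THEOREM 8.** It is $\exists\mathbb R$-complete to decide whether an architecture of sum and threshold units without fixed weights can load $T_0$. This holds even for biased architectures with fan-in at most 9 and depth $O(\log n)$, where $n$ is the number of edges.

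*Proof:* Loadability is expressed by an existential sentence with a variable for each weight and for the value of each unit on each item. So the problem is in $\exists\mathbb R$.

By Lemma 7, an instance of *Strict Feasibility* yields a sorted strict system $S$. By Lemma 6, $S$ is solvable exactly when $N_S$ can be settled. By Lemma 4, this happens exactly when $N_S^*$ can load $T_0$. The architecture $N_S^*$ is constructed in polynomial time and has the stated form. □

In particular, unless $P=\exists\mathbb R$, no loading algorithm for these nets runs in time $n^{f(T)}$, whatever function $f$ of the task we allow.

**THEOREM 9.** In the *BSS* model, loading problem 1 is *NP*-complete for tasks with 1568 items, one binary output and any number of real inputs. The architectures have sum and threshold units, some of them unbiased, and no fixed weights. They have fan-in at most 9 and logarithmic depth.

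*Proof:* Given weights are verified by evaluating the net. For hardness, Lemma 7 turns an instance of *4-Feasibility* into a sorted equational system $S$ with constants. Let $B$ be $B_0$ with the inputs for these constants appended. By Lemmas 6 and 4, $S$ is solvable exactly when $N_S^*$ can load $B^*$. □

The same lemmas give unconditional lower bounds on the weights.

**THEOREM 10.** For every $n\ge1$ there are architectures $A_n$ and $A_n'$ with $O(n)$ edges that can load $T_0$ and have the following properties.

(a) $A_n$ is biased, and every loading of it has two nonzero weights whose ratio exceeds $2^{2^n}$.

(b) $A_n'$ has some unbiased units, and every loading of it has two weights whose ratio is $2^{1/2^n}$. Hence, if unbiased units are allowed, no *BSS* machine solves loading problem 2 for $T_0$.

*Proof:* Apply Lemmas 7(a), 6 and 4 to the systems

$$x_0>1,\quad x_1>x_0+x_0,\quad x_{k+1}>x_kx_k\quad(1\le k\le n)$$

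and

$$x_0=1,\quad x_1=x_0+x_0,\quad x_k=x_{k+1}x_{k+1}\quad(1\le k\le n).$$

The required ratio is $Q/P$ at the unit of $x_{n+1}$.

On discrete inputs, a *BSS* machine outputs only elements of the field generated by its finitely many constants. The algebraic numbers in a finitely generated extension of $\mathbb Q$ have bounded degree, whereas $2^{1/2^n}$ has degree $2^n$. □

### 3.5 Parity and Approximation

An architecture that cannot load $T_0$ errs on at least one item in 1568. We amplify this gap by the standard device of taking the parity of independent copies. The number of items is raised to a large power, but it remains a constant.

**THEOREM 11.** For every $0<\varepsilon<1/4$ there is a fixed integer task $T_\varepsilon$ with one binary output for which the following holds. Given a biased architecture of sum and threshold units, with logarithmic depth, no fixed weights and a threshold unit as output, it is $\exists\mathbb R$-hard to distinguish between these cases:

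(i) some weights load $T_\varepsilon$;

(ii) all weights are correct on at most a fraction $1/2+\varepsilon$ of the items.

If the output is a sum unit instead, the same holds with (ii) replaced by the statement that all weights have mean squared error at least $1/4-\varepsilon$.

*Proof:* Let $k=\lceil784\ln(1/\varepsilon)\rceil$. The task $T_\varepsilon$ has one item for each $k$-tuple of items of $T_0$. Its stimulus is the concatenation of their stimuli, and its response $\rho$ is the parity of their responses.

Given an architecture $A=N_S^*$ from Theorem 8, take $k$ copies, each reading its own block of inputs. Add $k$ biased threshold units that read the outputs of all copies, and a biased output unit that reads these new units.

If $A$ can load $T_0$, let the $j$th new unit test whether at least $j$ copies output 1. The alternating sum of the new units is the parity. So (i) holds for either kind of output unit.

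Suppose $A$ cannot load $T_0$, and fix any weights. Copy $j$ computes a function $g_j:T_0\to\{0,1\}$. It is not the response. Nor is it the complement of the response, since the output of $A$ is biased. So one of the sets $g_j^{-1}(0)$ and $g_j^{-1}(1)$ contains items of both responses.

Let $\beta_j(v)$ be the number of items of response 0 in $g_j^{-1}(v)$ minus the number of response 1, divided by 1568. Then

$$|\beta_j(0)|+|\beta_j(1)|\le1-\frac{2}{1568}.$$

Draw an item of $T_\varepsilon$ uniformly, and put $X=\mathbb E[(-1)^\rho\mid g_1,\dots,g_k]$. The $k$ components of the item are independent, so

$$\mathbb E|X|=\prod_{j=1}^k\bigl(|\beta_j(0)|+|\beta_j(1)|\bigr)\le\left(1-\frac1{784}\right)^k\le\varepsilon .$$

The output of the net is a function of $g_1,\dots,g_k$. Its probability of being correct is therefore at most $(1+\mathbb E|X|)/2$. Its mean squared error is at least the mean conditional variance of $\rho$, which is $(1-\mathbb EX^2)/4\ge(1-\varepsilon)/4$. □

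Both gaps are optimal, because constant outputs achieve accuracy $1/2$ and mean squared error $1/4$.

### 3.6 Shallow Nets and Enumeration

**THEOREM 12.** Fix an integer task $T$ with $m\ge2$ items and one output. For architectures of sum and threshold units without fixed weights, with $n\ge2$ edges and depth $d$, loadability of $T$ can be decided in time $n^{O(m^d)}$. Hence $O(\log n)$ in Theorem 8 cannot be replaced by $o(\log n)$, unless every problem in *NP* can be solved in time $2^{n^{o(1)}}$.

*Proof:* Regard the values of a node as a vector in $\mathbb R^m$. The weighted sum at a unit is a linear combination of the vectors of its predecessors, and hence of at most $m$ of them. So if $T$ can be loaded, it can be loaded with at most $m$ nonzero weights at each unit.

Now set to zero every weight that does not lie on a path of nonzero weights ending at the output. This does not change the output. At most $m+\dots+m^d\le2m^d$ nonzero weights remain.

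Try all sets of $k\le\min(n,2m^d)$ edges, giving the other edges weight zero. For each set, loadability is an existential sentence with $O(k+1)$ variables and $O(k+1)$ polynomials of degree at most 2 with bounded integer coefficients. Renegar's algorithm [10] decides such a sentence in time $(k+2)^{O(k+1)}$. The total time is $n^{O(m^d)}$, which is $2^{n^{o(1)}}$ when $d=o(\log n)$. □

## 4 Conclusions

For nets of sum and threshold units, the architecture alone can make loading $\exists\mathbb R$-complete. The learner may know the task in advance and may choose every weight. For a suitable fixed task it is equally hard to tell whether the net can learn everything or can barely beat a constant answer. These are worst-case statements about sparse architectures in which inputs feed deep units directly. They do not cover fully connected nets.

Hidden threshold units are needed for Theorem 8. Without them, a net with one output can form any linear combination of the inputs that reach that output, and loading is a linear feasibility problem (cf. [5]). We do not know whether sum units are needed for hardness. Loading a fixed task into a pure threshold net is in *NP*, since the values of all units can be guessed, and we leave open whether it can be *NP*-hard. We have also made no attempt to find the smallest number that can replace 1568.

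## References

[1] Abrahamsen, M., L. Kleist and T. Miltzow, "Training Neural Networks is $\exists\mathbb R$-complete", *Advances in Neural Information Processing Systems*, 2021. arXiv:2102.09798.

[2] Bertschinger, D., C. Hertrich, P. Jungeblut, T. Miltzow and S. Weber, "Training Fully Connected Neural Networks is $\exists\mathbb R$-Complete", *Advances in Neural Information Processing Systems*, 2023. arXiv:2204.01368.

[3] Blum, A. and R. Rivest, "Training a 3-Node Neural Network is NP-Complete", *Neural Networks*, Vol. 5, pp. 117-127, 1992.

[4] Blum, L., M. Shub and S. Smale, "On a Theory of Computation and Complexity over the Real Numbers: NP-Completeness, Recursive Functions and Universal Machines", *Bulletin of the AMS*, Vol. 21, No. 1, 1989.

[5] Brand, C., R. Ganian and M. Rocton, "New Complexity-Theoretic Frontiers of Tractability for Neural Network Training", *Advances in Neural Information Processing Systems*, 2023. arXiv:2607.20811.

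[6] Doron-Arad, I., "On the Hardness of Training Deep Neural Networks Discretely", *Proceedings of AAAI*, 2025. arXiv:2412.13057.

[7] Froese, V. and C. Hertrich, "Training Neural Networks is NP-Hard in Fixed Dimension", *Advances in Neural Information Processing Systems*, 2023. arXiv:2303.17045.

[8] Judd, J. S., *Neural Network Design and the Complexity of Learning*, MIT Press, 1990.

[9] Matoušek, J., "Intersection Graphs of Segments and $\exists\mathbb R$", arXiv:1406.2636, 2014.

[10] Renegar, J., "On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I", *Journal of Symbolic Computation*, Vol. 13, pp. 255-299, 1992.

[11] Schaefer, M. and D. Štefankovič, "Fixed Points, Nash Equilibria, and the Existential Theory of the Reals", *Theory of Computing Systems*, Vol. 60, pp. 172-193, 2017.

[12] Stade, J., "Probabilistically Checkable Proofs for the Existential Theory of the Reals", arXiv:2605.23517, 2026.

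[13] Zhang, X.-D., "Complexity of Neural Network Learning in the Real Number Model", *Workshop on Physics and Computation (1992)*, IEEE, 1993.
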